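\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\begin{document}

\title{The Price of a Single Anchor in Selecting\\ a Good Enough Subset of Normal Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers retaining $m$ of $k$ alternatives so that the best one is retained, with independent normal replications, known variances and independent normal priors. The limiting sampling ratios derived by Zhang, Chen, Jia and Peng are positive for only one retained alternative, which we call an anchor. We determine the worst-case effect of this restriction on the exponential decay rate of the posterior probability of missing the best. When the anchor and the subset are chosen optimally, no sampling policy improves the rate by a factor larger than $(76+42\sqrt3)/121\approx1.2293$. For every $m\ge2$, this is the smallest constant valid for all $k$, means and variances. With $r$ anchors, the worst-case factor is at most $1+1/r$, and it is at least $1+1/(24r)$ when $m\ge3r$. A sequential policy attains the best $r$-anchor rate while spending $O(\sqrt t)$ of its first $t$ replications on the other retained alternatives. A policy that abandons an alternative with positive probability has no almost sure constant-factor guarantee.
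\end{abstract}

\section{Introduction}

Stochastic simulation is often used to shorten a list of candidate designs before a final decision is made. The task is then to retain $m$ of $k$ alternatives, $1\le m<k$, without losing the one with the largest mean. Following \cite{zhang}, a subset that does so is called good enough. Each discarded alternative has to be shown inferior to some other alternative, but the retained ones need not be compared with each other. In this note, we ask how many of the retained alternatives deserve a share of the simulation budget.

The case $m=1$ is ranking and selection (R\&S) of the best. Optimal computing budget allocation (OCBA) \cite{chen} gives approximately optimal sampling ratios for it. The ratios that maximize the large deviations rate of a static allocation are characterized in \cite{glynn}, and the look-ahead procedure of \cite{peng} reaches them sequentially. For normal sampling with known variances, the same optimization problem governs the exponential rate at which the posterior probability of correct selection (PCS) tends to one \cite{russo,qin}. We use this posterior rate as our criterion. It differs from the frequentist error exponent of an adaptive procedure, whose relation to the sampling ratios is examined in \cite{li}.

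For $m>1$, a two-stage indifference zone procedure is given in \cite{koenig}. The closest work to ours is that of Zhang, Chen, Jia and Peng \cite{zhang}. They bound the posterior PCS from below by the probability that one retained alternative beats all discarded ones, and derive a sequential policy, AOA-gs, from this bound. Under an additional condition, their Theorem~2 and Corollary~1 state that only $k-m+1$ alternatives are sampled infinitely often, in the ratios of \cite{glynn}. Thus a single retained alternative, the \emph{anchor}, carries all comparisons. These ratios are optimal for selecting the best of those $k-m+1$ alternatives. Their distance from the optimum of the subset problem is not analyzed in \cite{zhang}.

The problem is also an instance of pure exploration with multiple correct answers. The optimal information rate for such problems is a max-max-min value \cite{degenne}, which has recently been used to design R\&S procedures \cite{wang}. That characterization does not say how much is lost when the allocation must have a small support. A related sparsity question appears in \cite{pelissier}, which bounds the additive loss in a certificate, at a given Gaussian posterior, when only a few retained witnesses may be combined. Here the restriction is on the allocation, and the loss is a factor in the rate.

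We show that the worst-case factor lost by the best single-anchor allocation is exactly
\begin{equation}\label{rho}
\rho\triangleq\frac{76+42\sqrt3}{121}\approx1.2293
\end{equation}
for every $m\ge2$, where the worst case is over $k$, the means and the known variances. The ratios of \cite{zhang} can therefore be improved, already for $k=4$ and $m=2$. With the right anchor and subset, however, they always achieve more than $81\%$ of the rate of any adaptive policy. We also show that the worst-case relative loss with $r$ anchors has order $1/r$ when $m\ge3r$. Finally, we give a policy that attains the best $r$-anchor rate, and show that a guarantee of this kind requires the remaining alternatives to be revisited indefinitely.

Section \ref{sec2} defines the rates and reduces their computation to a choice of weights on the anchors. Section \ref{sec3} bounds the loss, and Section \ref{sec4} treats dynamic policies. The examples that limit these bounds are in Section \ref{sec5}, followed by a conclusion.

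\section{Problem Formulation}\label{sec2}

Alternative $i\in\{1,\ldots,k\}$ has true mean $\mu_i$, and the means are distinct unless stated otherwise.

\begin{assumption}
Replications of alternative $i$ are i.i.d.\ $N(\mu_i,\sigma_i^2)$ with known $\sigma_i>0$, and are independent across alternatives. The prior is a product of nondegenerate normal distributions.
\end{assumption}

A policy chooses the alternative for each replication from the past observations, possibly with randomization. Let $\mathcal E_t$ be the information after $t$ replications, $t_i$ the number given to alternative $i$, and $w^{(t)}_i\triangleq t_i/t$. We write $\theta$ for the mean vector viewed as a random variable. Given $\mathcal E_t$, its coordinates are independent with distributions $N(\mu_i^{(t)},(\sigma_i^{(t)})^2)$, where $(\sigma_i^{(t)})^{-2}=(\sigma_i^{(0)})^{-2}+t_i/\sigma_i^2$. Almost sure (a.s.) statements refer to sampling under a fixed $\mu$.

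We describe a selection by its \emph{discarded set} $B$, with $|B|=k-m$, and write $B^\circ$ for the set of the $k-m$ smallest true means. The posterior PCS and the lower bound used in \cite{zhang} are
\[
{\rm PCS}_t(B)\triangleq\Pr\{\arg\max\nolimits_i\theta_i\notin B\mid\mathcal E_t\},\qquad
{\rm LB}_t(B)\triangleq\max_{i\notin B}\Pr\{\theta_i>\theta_j,\ \forall j\in B\mid\mathcal E_t\}.
\]
For $w\in\mathbb R_+^k$, with $y_+\triangleq\max(y,0)$, define
\begin{equation}\label{rate}
R_j(w)\triangleq\frac12\min_{x\in\mathbb R}\Big[\frac{w_j(x-\mu_j)^2}{\sigma_j^2}+\sum_{i\ne j}\frac{w_i(\mu_i-x)_+^2}{\sigma_i^2}\Big],\qquad R(w,B)\triangleq\min_{j\in B}R_j(w).
\end{equation}
The function $R$ is concave, nondecreasing and positively homogeneous in $w$. The minimum over $x$ is attained in $[\mu_j,\max_i\mu_i]$, so $R$ is locally Lipschitz in $(w,\mu)$.

An \emph{anchor} of $w$ is an index $i\notin B$ with $w_i>0$. Write $|w|\triangleq\sum_iw_i$. For $1\le r\le m$, let
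\[
\Gamma_r(B)\triangleq\max\{R(w,B):\ w\ge0,\ |w|=1,\ w\text{ has at most $r$ anchors}\},\qquad \Gamma_r\triangleq\max_B\Gamma_r(B).
\]
The case $r=m$ imposes no restriction on the support. We have $\Gamma_r(B)>0$ if $B$ omits the best alternative, and $\Gamma_r(B)=0$ otherwise. The next proposition adapts the posterior large deviations argument of \cite{russo,qin}. We give the proof because some alternatives may be sampled only finitely often.

\begin{prop}\label{post}
Under any policy, a.s., for every $B$,
\begin{equation}\label{postrate}
-t^{-1}\log(1-{\rm PCS}_t(B))-R(w^{(t)},B)\to0 .
\end{equation}
Moreover, a.s.,
\[
\limsup_{t\to\infty}-t^{-1}\log(1-{\rm PCS}_t(B))\le\Gamma_m(B),\qquad
\limsup_{t\to\infty}-t^{-1}\log(1-{\rm LB}_t(B))\le\Gamma_1(B).
\]
\end{prop}

\begin{IEEEproof}
Let $K_j\triangleq\{\theta:\theta_j\ge\theta_i,\ \forall i\}$, so that $1-{\rm PCS}_t(B)=\sum_{j\in B}\Pr\{K_j\mid\mathcal E_t\}$. In the standardized coordinates $(\theta_i-\mu_i^{(t)})/\sigma_i^{(t)}$, let $z$ be the point of $K_j$ nearest to the origin and $D_t$ its norm. If $D_t>0$, convexity places $K_j$ in a half-space at distance $D_t$ from the origin. Also, $K_j$ contains the unit cube obtained from $z$ by raising coordinate $j$ and lowering the others. Hence
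\[
(2\pi)^{-k/2}e^{-(D_t+\sqrt k)^2/2}\le\Pr\{K_j\mid\mathcal E_t\}\le e^{-D_t^2/2}.
\]
Put $\widetilde w_i\triangleq\sigma_i^2/(t(\sigma_i^{(t)})^2)=w_i^{(t)}+O(1/t)$ and $\|y\|_t^2\triangleq\sum_i\widetilde w_iy_i^2/\sigma_i^2$. In this norm, the distances from $\mu^{(t)}$ and from $\mu$ to $K_j$ are $D_t/\sqrt t$ and $\sqrt{2R_j(\widetilde w)}$, respectively. If $t_i\to\infty$, then $\mu_i^{(t)}\to\mu_i$ by the law of large numbers. Otherwise $\mu_i^{(t)}$ is eventually constant and $\widetilde w_i\to0$. Thus $\|\mu^{(t)}-\mu\|_t\to0$, so $D_t^2/(2t)-R_j(w^{(t)})\to0$. This proves (\ref{postrate}) and the first inequality.

For the second, apply the same argument to the alternatives in $B\cup\{i\}$ alone, for each $i\notin B$. This replaces $w^{(t)}$ by its restriction to $B\cup\{i\}$, which has at most one anchor and total weight at most one.
\end{IEEEproof}

It is convenient to minimize the budget for a given rate. Call $n\in\mathbb R_+^k$ \emph{feasible} for $B$ if $R(n,B)\ge1/2$. Equivalently,
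\begin{equation}\label{feas}
\frac{n_j(x-\mu_j)^2}{\sigma_j^2}+G(x)\ge1\quad\text{for all } j\in B,\ x\ge\mu_j,\qquad\text{where } G(x)\triangleq\sum_{i=1}^k\frac{n_i(\mu_i-x)_+^2}{\sigma_i^2}.
\end{equation}
If $B$ omits the best, homogeneity shows that the least $|n|$ over feasible $n$ with at most $r$ anchors is $N_r(B)\triangleq1/(2\Gamma_r(B))$.

A \emph{level} is a number $x_0>\max_{j\in B}\mu_j$. Given a level, define for $\mu_i>x_0$ and $j\in B$
\[
h_i\triangleq\mu_i-x_0,\qquad c_i\triangleq\sigma_i^2/h_i^2,\qquad d_j\triangleq x_0-\mu_j .
\]
Let $\varphi(y)\triangleq1-(1-y)_+^2$, which is nondecreasing. For a probability vector $a$ on the alternatives above $x_0$, set
\[
S_j(a)\triangleq\sup_{x\ge0}\frac{\sigma_j^2}{(x+d_j)^2}\sum_ia_i\varphi(x/h_i),\qquad C(x_0,a)\triangleq\sum_ia_ic_i+\sum_{j\in B}S_j(a).
\]
Let $n(x_0,a)$ be the allocation that gives $a_ic_i$ to each $i$ above $x_0$, $S_j(a)$ to each $j\in B$, and nothing to the rest. Its total is $C(x_0,a)$.

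\begin{lem}\label{level}
Every $n(x_0,a)$ is feasible, and every feasible $n$ satisfies $n\ge n(x_0,a)$ coordinatewise for some $(x_0,a)$. Consequently, if $B$ omits the best, $N_r(B)$ is the minimum of $C(x_0,a)$ over all levels and all $a$ with at most $r$ positive entries. Ties among inferior means are allowed.
\end{lem}

\begin{IEEEproof}
For $n=n(x_0,a)$, the alternatives above $x_0$ alone make $G\ge1$ on $(-\infty,x_0]$, and
\begin{equation}\label{Gform}
G(x_0+x)=1-\sum\nolimits_ia_i\varphi(x/h_i),\qquad x\ge0.
\end{equation}
Hence (\ref{feas}) follows from the definition of $S_j$.

Conversely, let $n$ be feasible. The function $G$ is continuously differentiable, vanishes for large $x$, and has $G'<0$ wherever $G>0$. For $j\in B$, (\ref{feas}) gives $G(\mu_j)\ge1$. Equality is impossible, since the left side of (\ref{feas}) would then equal one at $\mu_j$ and have a negative derivative there. So the unique solution $x_0$ of $G(x_0)=1$ is a level. The numbers $a_i=n_i/c_i$, for $\mu_i>x_0$, sum to $G(x_0)=1$ and satisfy (\ref{Gform}). Then (\ref{feas}) gives $n_j\ge S_j(a)$.
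\end{IEEEproof}

\begin{remark}\label{one}
The proof shows that feasibility is unaffected if the sum defining $G$ is restricted to $i\notin B$. Therefore, when $i$ is the only anchor,
\begin{equation}\label{pair}
R(w,B)=\min_{j\in B}\frac{(\mu_i-\mu_j)_+^2}{2(\sigma_i^2/w_i+\sigma_j^2/w_j)},
\end{equation}
where a term with $w_j=0$ is zero. If $\mu_i>\max_{j\in B}\mu_j$, the maximizer of (\ref{pair}) over $|w|=1$ equalizes its terms and satisfies $w_i^2/\sigma_i^2=\sum_{j\in B}w_j^2/\sigma_j^2$ \cite{glynn}. These are the equations of \cite[Corollary 1]{zhang}. Thus $\Gamma_1(B)$ is the rate of those sampling ratios with the best anchor for $B$.
\end{remark}

\section{Efficiency of Allocations with Few Anchors}\label{sec3}

Lemma \ref{level} exposes a trade-off. An anchor with small $c_i$ is cheap to sample, while an anchor with large $h_i$ reduces the effort needed for the discarded alternatives. With equal variances the best alternative wins on both counts, and $\Gamma_1(B)=\Gamma_m(B)$. In general, mixing anchors can help because $S_j$ is convex in $a$. To bound this gain, we replace the supremum in $S_j$ by one point $x$ that is nearly optimal for all anchors at once. Let
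\[
s_*\triangleq6-3\sqrt3\approx0.804,\qquad
\gamma\triangleq1-\frac{(1+s_*)^2}{4}=\frac{21\sqrt3-36}{2}\approx0.1865,
\]
so that the constant in (\ref{rho}) is $\rho=1/(1-\gamma)$.

\begin{lem}\label{scalar}
Fix $d>0$, and let $p(h)\triangleq d/(d+2h)$ and $\psi(x,h)\triangleq d^2\varphi(x/h)/(x+d)^2$.
\begin{enumerate}
\item[(i)] For every $h>0$, $\sup_{x\ge0}\psi(x,h)=p(h)$.
\item[(ii)] For every $h_0\ge0$ there is $x>0$ such that $\psi(x,h)\ge p(h)-\gamma\,p(h_0)$ for all positive $h\ge h_0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Write $p=p(h)\in(0,1)$ and $s=(d-x)/(d+x)\in(-1,1]$. Then
\[
\frac{d}{x+d}=\frac{1+s}{2},\qquad \frac xh=\frac{2p(1-s)}{(1+s)(1-p)},
\]
and $x\le h$ if and only if $p\le\bar p\triangleq(1+s)/(3-s)$. Substitution gives
\begin{equation}\label{gap}
D\triangleq p-\psi(x,h)=
\begin{cases}
p\Big(\dfrac{s-p}{1-p}\Big)^2,&p\le\bar p,\\[2mm]
p-\dfrac{(1+s)^2}{4},&p>\bar p.
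\end{cases}
\end{equation}
Since $s\le(1+s)^2/4\le\bar p$, we have $D\ge0$, with equality at $s=p$. This proves (i).

For (ii), let $q=p(h_0)\in(0,1]$ and choose $x$ so that $s=s_*q$. We show that $D\le\gamma q$ whenever $p\le q$.

Suppose first that $p\le s$, and write $p=qy$ with $y\le s_*$. Since $q/(1-qy)\le1/(1-y)$, we obtain $D\le qf(y)$, where $f(y)\triangleq y(s_*-y)^2/(1-y)^2$. The function $f$ vanishes at $0$ and $s_*$. Its critical points in between solve $y^2-(3-s_*)y+s_*=0$, whose roots are $2\sqrt3-3$ and $\sqrt3$. Hence
\[
\max_{0\le y\le s_*}f(y)=(2\sqrt3-3)\Big(\frac{3-\sqrt3}{2}\Big)^2=\gamma .
\]

Suppose next that $s<p\le\bar p$. The ratio $(p-s)/(1-p)$ increases with $p$. If $q\le1/2$, then $p\le q$ bounds it by $(q-s)/(1-q)\le1-s_*<0.3$. If $q>1/2$, then $p\le\bar p$ bounds it by $(1-s)/2<0.3$. In both cases $D\le0.09q<\gamma q$.

Finally, suppose that $p>\bar p$. As $(1+y)^2/y$ decreases on $(0,1]$, we have $(1+s)^2\ge q(1+s_*)^2$. Therefore $D\le q-q(1+s_*)^2/4=\gamma q$.
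\end{IEEEproof}

\begin{thm}\label{main}
For all $1\le m<k$, all means and variances, and every discarded set $B$,
\[
\Gamma_m(B)\le\rho\,\Gamma_1(B).
\]
In particular, $\Gamma_m\le\rho\,\Gamma_1$.
\end{thm}

\begin{IEEEproof}
Both sides vanish if $B$ contains the best. Otherwise, choose $(x_0,a)$ with $C(x_0,a)=N_m(B)$. For $j\in B$, let $p_j$ and $\psi_j$ be the functions of Lemma \ref{scalar} with $d=d_j$, and set
\[
v_j\triangleq\sigma_j^2/d_j^2,\qquad V(h)\triangleq\sum\nolimits_{j\in B}v_jp_j(h).
\]
By Lemma \ref{scalar}(i), putting all weight on one alternative $i$ above $x_0$ costs $c_i+V(h_i)$. Lemma \ref{level} then gives $c_i+V(h_i)\ge N_1(B)$.

The function $V$ is continuous on $[0,\infty)$ and decreases to zero. Let $h_0$ be the least $h\ge0$ with $V(h)\le N_1(B)$, and put $h_i'\triangleq\max(h_i,h_0)$. Then
\begin{equation}\label{trunc}
c_i+V(h_i')\ge N_1(B)
\end{equation}
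for every $i$ above $x_0$. Indeed, if $h_i<h_0$, then $h_0>0$ and so $V(h_0)=N_1(B)$.

Let $x_j$ be the point given by Lemma \ref{scalar}(ii) for $d_j$ and $h_0$. Since $\psi_j$ is nonincreasing in $h$,
\[
S_j(a)\ge v_j\sum\nolimits_ia_i\psi_j(x_j,h_i')\ge v_j\sum\nolimits_ia_ip_j(h_i')-\gamma v_jp_j(h_0).
\]
Summing over $j\in B$ and using (\ref{trunc}), we get
\[
N_m(B)\ge\sum\nolimits_ia_i\big(c_i+V(h_i')\big)-\gamma V(h_0)\ge(1-\gamma)N_1(B),
\]
which is the assertion.
\end{IEEEproof}

\begin{remark}
Theorem \ref{main} holds for each $B$ separately. It therefore covers $B^\circ$, which is eventually chosen by ranking consistent posterior means, as well as an optimized subset. It also quantifies the relaxation in \cite{zhang}. Since ${\rm PCS}_t\ge{\rm LB}_t$, a policy that achieves the largest possible rate $\Gamma_1$ for the lower bound achieves at least $\Gamma_m/\rho>0.813\,\Gamma_m$ for the posterior PCS.
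\end{remark}

The next theorem shows that the loss vanishes as anchors are added, uniformly in $k$ and $m$.

\begin{thm}\label{many}
For all $1\le r\le m<k$, all means and variances, and every $B$,
\[
\Gamma_m(B)\le(1+1/r)\,\Gamma_r(B).
\]
\end{thm}

\begin{IEEEproof}
We may assume that $B$ omits the best, and choose $(x_0,a)$ with $C(x_0,a)=N_m(B)$. Fill $[0,1]$ with consecutive intervals of lengths $a_i$, in increasing order of $h_i$. This turns $c_i$ and $h_i$ into step functions $c(\tau)$ and $h(\tau)$, the latter nondecreasing. Cut $[0,1]$ into consecutive intervals $I_0,\ldots,I_r$ of equal length. For $\ell=1,\ldots,r$, let $i_\ell$ minimize $c_i$ among the alternatives whose intervals overlap $I_\ell$ in positive length. Then, for every $x\ge0$,
\[
c_{i_\ell}\le(r+1)\int_{I_\ell}c(\tau)\,d\tau,\qquad
\varphi(x/h_{i_\ell})\le(r+1)\int_{I_{\ell-1}}\varphi(x/h(\tau))\,d\tau .
\]
Let $b$ put mass $1/r$ on each $i_\ell$, counted with multiplicity. Averaging over $\ell$ yields $\sum_ib_ic_i\le(1+1/r)\sum_ia_ic_i$ and $S_j(b)\le(1+1/r)S_j(a)$. By Lemma \ref{level}, $N_r(B)\le C(x_0,b)\le(1+1/r)N_m(B)$.
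\end{IEEEproof}

\section{Dynamic Allocation Policy}\label{sec4}

The best anchors depend on the unknown means. They can be learned by combining forced exploration \cite{garivier} with the idea of sticking to one answer \cite{degenne}. A \emph{plan} is a pair $(A,B)$ of disjoint sets with $|A|=r$ and $|B|=k-m$. Its \emph{value} is the maximum of $R(w,B)$ over probability vectors supported on $A\cup B$, so the largest value of a plan is $\Gamma_r$. Starting from any plan, the policy proceeds as follows at step $t$.
\begin{enumerate}
\item Estimate the values by replacing $\mu$ with $\mu^{(t-1)}$. If the current plan falls short of the largest estimated value by more than $t^{-1/6}$, switch to a plan with the largest estimated value. Call the resulting plan $(A_t,B_t)$.
\item If $t=s^2$ for an integer $s$, sample alternative $1+(s\bmod k)$. Otherwise, draw the alternative from a vector $\widehat w_t$ that attains the estimated value of $(A_t,B_t)$.
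\end{enumerate}

\begin{thm}\label{policy}
Under this policy, a.s., the plan is eventually constant, the $m-r$ alternatives outside it receive $O(\sqrt t)$ of the first $t$ replications, and
\[
-t^{-1}\log(1-{\rm PCS}_t(B_t))\to\Gamma_r .
\]
\end{thm}

\begin{IEEEproof}
Every alternative has $t_i\ge\sqrt t/k-2$, so the law of the iterated logarithm gives $\mu^{(t)}-\mu=O(t^{-1/5})$ a.s. Since $R$ is locally Lipschitz, its estimation error is $O(t^{-1/5})=o(t^{-1/6})$, uniformly over $B$ and probability vectors $w$. There are finitely many plans. Hence, from some step on, a suboptimal plan is replaced by an optimal one, and an optimal plan is never replaced. The plan thus settles at some $(A,B)$ of value $\Gamma_r$, after which the alternatives outside $A\cup B$ are sampled only at square times.

The same error bound gives $R(\widehat w_t,B)\to\Gamma_r$. Let $\bar w_t$ be the average of the vectors used between the last switch and step $t$. It is supported on $A\cup B$, and concavity yields $R(\bar w_t,B)\to\Gamma_r$. The strong law for martingales with bounded increments gives $w^{(t)}-\bar w_t\to0$ a.s. Now apply (\ref{postrate}).
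\end{IEEEproof}

\begin{remark}
For $r=1$, the best plan can be found without enumerating subsets. The anchor $i$ must be among the top $m$. Given $y=\sigma_i^2/n_i$, (\ref{pair}) shows that discarding $j$ costs $\sigma_j^2/((\mu_i-\mu_j)_+^2-y)$, provided the denominator is positive. The best $B$ consists of the $k-m$ cheapest alternatives. The reciprocals of these costs are affine in $y$, so their order changes at most $\binom k2$ times. This leaves $O(mk^2)$ candidate plans, each evaluated by a convex minimization in $y$.
\end{remark}

In Theorem \ref{policy}, some sampling ratios tend to zero but every alternative is sampled infinitely often. The distinction matters.

\begin{prop}\label{abandon}
Suppose that under some $\mu$, a policy samples alternative $i$ only finitely often with positive probability. For every $\delta>0$, there is a mean vector differing from $\mu$ only in coordinate $i$ under which, with positive probability,
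\[
\limsup_{t\to\infty}\max_B\,-t^{-1}\log(1-{\rm PCS}_t(B))\le\delta\,\Gamma_m .
\]
Here $\Gamma_m$ is evaluated at the new mean vector.
\end{prop}

\begin{IEEEproof}
For some integer $q$, the event $E$ that $i$ is sampled at most $q$ times has positive probability. This event is determined by the first $q$ replications of $i$, the replications of the other alternatives, and the randomization. Changing $\mu_i$ replaces the joint law of these variables by an equivalent one, so $E$ keeps a positive probability. On $E$ we have $w_i^{(t)}\to0$. By (\ref{postrate}), the upper limit is then a.s.\ at most the maximum of $R(w,B)$ over all $B$ and all probability vectors with $w_i=0$. By (\ref{rate}), this maximum does not depend on $\mu_i$. On the other hand, equal allocation with $i\notin B$ shows that $\Gamma_m\to\infty$ as $\mu_i\to\infty$.
\end{IEEEproof}

For $m\ge2$, Proposition \ref{abandon} applies to AOA-gs whenever the conclusion of \cite[Theorem 2]{zhang} holds. Theorem \ref{main} is thus a guarantee for the sampling ratios of \cite{zhang} with a well-chosen anchor, and not for the AOA-gs policy itself.

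\section{Worst-Case Examples}\label{sec5}

We first construct two examples with the discarded set fixed at $B^\circ$, and then extend them to an optimized discarded set.

\textit{Example 1: Four alternatives.} Let $k=4$, $m=2$ and, for small $\varepsilon>0$,
\[
\mu=(1,\ \varepsilon,\ 0,\ -\sqrt3),\qquad \sigma=(\sqrt3-1,\ \varepsilon^2,\ \varepsilon^2,\ \sqrt3),\qquad B^\circ=\{3,4\}.
\]
Condition (\ref{feas}) holds for $j$ as soon as some better alternative $i$ satisfies
\begin{equation}\label{two}
\sigma_i^2/n_i+\sigma_j^2/n_j\le(\mu_i-\mu_j)^2 .
\end{equation}
Taking $n_i/n_j=\sigma_i/\sigma_j$ achieves (\ref{two}) at total cost $(\sigma_i+\sigma_j)^2/(\mu_i-\mu_j)^2$. Pairing $1$ with $4$ and $2$ with $3$ gives
\[
N_2(B^\circ)\le\Big(\frac{2\sqrt3-1}{\sqrt3+1}\Big)^2+4\varepsilon^2=\Big(\frac{7-3\sqrt3}{2}\Big)^2+4\varepsilon^2=\frac1\rho+4\varepsilon^2 .
\]
By (\ref{pair}), a single anchor must satisfy (\ref{two}) for both $j=3$ and $j=4$. With anchor $2$, this forces $n_4\ge3/(\sqrt3+\varepsilon)^2$. With anchor $1$, alternative $3$ forces $y\triangleq\sigma_1^2/n_1\le1$, and alternative $4$ then forces
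\[
n_1+n_4\ge\frac{4-2\sqrt3}{y}+\frac{3}{4+2\sqrt3-y}.
\]
The right side decreases on $(0,1]$ and equals one at $y=1$. Hence $N_1(B^\circ)\ge3/(\sqrt3+\varepsilon)^2$. Together with Theorem \ref{main}, this gives
\begin{equation}\label{ex1}
\lim_{\varepsilon\to0}\Gamma_2(B^\circ)/\Gamma_1(B^\circ)=\rho .
\end{equation}

\textit{Example 2: Pairs on separated scales.} Fix $r\ge1$, and let $m=3r$, $k=2m$, $\varepsilon=1/(8r)$ and $0<\eta<1/2$. For $\ell=1,\ldots,m$, there are two alternatives $\ell$ and $\ell'$, with
\[
\mu_\ell=\eta^{-\ell},\qquad \sigma_\ell^2=(\ell-\tfrac34)\mu_\ell^2,\qquad
\mu_{\ell'}=-\mu_\ell/\varepsilon,\qquad \sigma_{\ell'}^2=(1+\varepsilon/2)^2\mu_{\ell'}^2 .
\]
Thus $B^\circ=\{1',\ldots,m'\}$. For an allocation $n$, define
\[
b_\ell\triangleq\frac{n_\ell}{\ell-3/4},\qquad F_\ell\triangleq1-\sum_{i>\ell}b_i,\qquad e_\ell\triangleq n_{\ell'}-F_\ell+\frac{b_\ell}4 .
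\]
Since $\sum_\ell F_\ell=m-\sum_\ell(\ell-1)b_\ell$, we have
\begin{equation}\label{total}
|n|=m+\sum\nolimits_\ell e_\ell .
\end{equation}

Let $n$ be feasible with at most $r$ anchors. Apply (\ref{feas}) to $j=\ell'$ at $x=y\mu_\ell$, with $\eta\le y\le1$. Primed alternatives and alternatives $i<\ell$ contribute nothing to $G(x)$, and each $i>\ell$ contributes at most $b_i$. Therefore
\begin{equation}\label{scale}
n_{\ell'}\ge\Big(\frac{1+\varepsilon/2}{1+\varepsilon y}\Big)^2\big(F_\ell-b_\ell(1-y)^2\big).
\end{equation}
Write $\beta\triangleq\sum_\ell b_\ell$, so that $1-\beta\le F_\ell\le1$. We use (\ref{scale}) at three points.
\begin{itemize}
\item At $y=1/2$, it gives $e_\ell\ge0$.
\item At $y=1$, the squared factor lies in $[1-\varepsilon,1]$, so $e_\ell\ge b_\ell/4-\varepsilon$.
\item At $y=\eta$, the squared factor is at least $1+\varepsilon$ once $\eta$ is small. If $b_\ell=0$, this and $e_\ell\ge0$ give $e_\ell\ge\varepsilon(F_\ell)_+\ge\varepsilon(1-\beta)_+$.
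\end{itemize}
At most $r$ indices have $b_\ell>0$, and at least $2r$ have $b_\ell=0$. Hence
\[
\sum\nolimits_\ell e_\ell\ge\frac\beta4-r\varepsilon+2r\varepsilon(1-\beta)_+\ge\frac18,
\]
and $N_r(B^\circ)\ge m+1/8$ for all small $\eta$.

To use all $m$ anchors, choose $b_\ell=2\varepsilon F_\ell/(1+\varepsilon)$ successively for $\ell=m,\ldots,1$, and set $n_{\ell'}=F_\ell-b_\ell/4$. These numbers are positive and do not depend on $\eta$, and $|n|=m$ by (\ref{total}). The convex function
\[
H_\ell(y)\triangleq n_{\ell'}\Big(\frac{1+\varepsilon y}{1+\varepsilon/2}\Big)^2+b_\ell(1-y)_+^2
\]
has $H_\ell(1/2)=F_\ell$ and $H_\ell'(1/2)=0$, so $H_\ell\ge F_\ell$ everywhere. Consider the left side of (\ref{feas}) for $j=\ell'$ at $x=y\mu_\ell$. If $y\le\eta^{-1/2}$, it is at least
\[
H_\ell(y)+(1-\sqrt\eta)^2(1-F_\ell)\ge(1-\sqrt\eta)^2 .
\]
If $y>\eta^{-1/2}$ and $\eta$ is small, its first term alone exceeds one. Thus $n/(1-\sqrt\eta)^2$ is feasible, $N_m(B^\circ)\le m/(1-\sqrt\eta)^2$, and
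\begin{equation}\label{ex2}
\liminf_{\eta\to0}\frac{\Gamma_m(B^\circ)}{\Gamma_r(B^\circ)}\ge\frac{m+1/8}{m}=1+\frac1{24r}.
\end{equation}

These losses persist for larger subsets, even if only the restricted allocation is allowed to optimize its discarded set.

\begin{thm}\label{sharp}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] For every $m\ge2$, there are $k$, distinct means and positive variances with $\Gamma_m(B^\circ)\ge(\rho-\delta)\,\Gamma_1$.
\item[(ii)] For every $r\ge1$ and $m\ge3r$, there are $k$, distinct means and positive variances with $\Gamma_m(B^\circ)\ge(1+\frac1{24r}-\delta)\,\Gamma_r$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Start from Example 1 (with $r=1$) or Example 2. Denote its subset size by $m_0\le m$, its discarded set by $B_0$, and its rates and costs by $\Gamma^0$, $N^0$ and $C^0$. Replace each $j\in B_0$ by $q>m$ copies with mean $\mu_j$ and variance $\sigma_j^2/q$. Add $m-m_0$ extra alternatives with fixed means, between those of the copies and the best, and with variance $M$. In the new instance, $B^\circ$ is the set of all copies. Each $(x_0,a)$ of the original instance has the same cost in the new one, so Lemma \ref{level} gives $\Gamma_m(B^\circ)\ge\Gamma^0_{m_0}(B_0)$.

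We next bound $\Gamma_r$. Setting the weights of the extra alternatives to zero changes $R(w,B)$ by $O(1/M)$, uniformly over $B$ and probability vectors $w$. Consider therefore an $n$ that vanishes on them, is feasible for some $B$, and has at most $r$ anchors. Take $(x_0,a)$ with $n\ge n(x_0,a)$. Only $m$ alternatives are retained, so $B$ contains at least $q-m$ copies of each $j\in B_0$. Hence $x_0$ is a level for $B_0$, and $a$ is supported on at most $r$ of the original retained alternatives. Each discarded copy of $j$ requires a fraction $1/q$ of the original $S_j(a)$, so
\[
|n|\ge(1-m/q)\,C^0(x_0,a)\ge(1-m/q)\,N_r^0(B_0).
\]
By homogeneity, $\Gamma_r\le\Gamma^0_r(B_0)/(1-m/q)+O(1/M)$.

By (\ref{ex1}) or (\ref{ex2}), we can choose the original instance, and then $q$ and $M$, so that the required inequality is strict. The rates are continuous in $\mu$, so a small perturbation makes the means distinct while preserving both $B^\circ$ and the inequality.
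\end{IEEEproof}

\section{Conclusion}

For independent normal alternatives with known variances, Theorems \ref{main} and \ref{sharp} show that the best single-anchor allocation loses a worst-case factor of exactly $(76+42\sqrt3)/121$ in the posterior convergence rate, for every subset size $m\ge2$. By Theorem \ref{policy}, both rates in this comparison are attained by policies that do not know the means. With $r$ anchors and $m\ge3r$, the worst-case factor lies between $1+1/(24r)$ and $\min(\rho,1+1/r)$. We have not determined its exact value for $r\ge2$. The corresponding constants for unknown variances or correlated sampling are also left open.

\end{document}
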